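# PARTIAL NORMALIZATION IN CONFORMAL PREDICTION: SHARP LENGTH BOUNDS AT EVERY CALIBRATION SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Normalized conformal intervals have width proportional to the noise scale $\sigma(x)$. A recent theorem shows that, in a location–scale model, widths proportional to $\sigma(x)^\gamma$ are shorter on average when $\gamma$ is slightly below one. That theorem is local: the admissible step is unspecified and may depend on the scale distribution and the calibration size. We replace it by a sharp global inequality. If the log absolute error has log-concave distribution and survival functions, random rescaling multiplies the expected conformal threshold by at most a power mean of the rescaling factor. We find the smallest valid order of this mean for every such error law, calibration size and rank. As a consequence, for symmetric log-concave or Student errors, setting $\gamma$ equal to the conformal coverage level strictly improves on full normalization for every nonconstant integrable scale. Expected length is multiplied by at most $\|\sigma\|_\gamma/\|\sigma\|_1$, and no split conformal score can guarantee a lower moment order over this class. Without shape constraints, we show that smooth error laws admit one step size that works for all scale distributions and all calibration sizes. We also bound the loss of conditional coverage at each input and the cost of fitted predictors.

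## 1 INTRODUCTION

Split conformal prediction turns any fixed score into a prediction set with finite-sample marginal coverage (Papadopoulos et al., 2002; Vovk et al., 2005; Lei et al., 2018). When noise varies across inputs, a standard score divides the absolute residual by the noise scale. With the true scale, this equalizes coverage across inputs, but it does not minimize average length.

Anonymous (2026) studies division by $\sigma(x)^\gamma$ instead. Let $\overline W_m(\gamma)$ be the expected length after calibration on $m$ observations, and let $T_{(k)}$ be the threshold at $\gamma=1$. For a nonconstant scale bounded away from zero and infinity, Theorem 3 of that paper gives

$$\overline W_m'(1)=2\,\mathbb ET_{(k)}\operatorname{Cov}\{\sigma(X),\log\sigma(X)\}>0. \tag{1}$$

Some exponent below one is therefore better than one. However, equation 1 does not say which exponent, or by how much. It also leaves open whether the useful range vanishes as $m$ grows or the scales spread out. The finite-step corollary in the same paper needs a curvature bound and pays a sampling remainder, and the paper notes that its default step to $\gamma=.75$ is not guaranteed to help.

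We answer these questions through a new inequality for expected order statistics. Our contributions are:

- **Method.** For symmetric log-concave or Student errors, we show that the exponent can be set to $k/(m+1)$, the coverage level of the conformal rank. This choice requires no tuning sample and is strictly shorter than full normalization whenever the scale varies (Corollary 3).
- **Theory.** We bound expected length at every exponent, with no sampling remainder and no bound on the scale (Theorems 1 and 2). The bound is tangent to equation 1, and its moment order is optimal among all split conformal scores (Theorem 4). We also obtain a uniform step without shape constraints (Theorem 5) and a global bound on conditional coverage (Theorem 6).
- **Examples.** At 90% coverage, we certify $\gamma=.75$ for every scale distribution under Laplace and $t_3$ errors, and under Gaussian errors once $m\ge39$. The same step can fail under uniform errors.

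## 2 RELATED WORK

**Optimizing marginal length.** The shortest marginally valid population sets are level sets of the conditional density, and they generally have unequal conditional coverage (Lei & Wasserman, 2014; Kiyani et al., 2024). Tibshirani et al. (2026) prove that conformal prediction with the inverse conditional density as its score is optimal at every sample size. That score requires the error density and the scale. Our exponent $k/(m+1)$ uses no knowledge of the error density within its class, and comes with an explicit gain. The closest work is Anonymous (2026), from which we take the model, the power family and the comparison with full normalization.

**Length after finite calibration.** Dhillon et al. (2024) express expected set size as an integral of binomial probabilities. Das et al. (2026) use the mean and variance of length to choose the data split. We start from the same classical order-statistic integral as Dhillon et al. and bound it uniformly over scale distributions.

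**Order statistics with unequal scales.** Stochastic comparisons between heterogeneous and homogeneous samples are known for exponential variables (Bon & Păltănea, 2006; Yu, 2016) and for maxima in scale families (Kochar & Torrado, 2015). Papadatos (2018) gives optimal moment bounds for order statistics in terms of the population mean. Theorem 1 concerns random scales, any rank and a nonparametric class of errors, and we know of no earlier version. Its shape condition is the bi-log-concavity of Dümbgen et al. (2017), applied on the log scale. The survival half of that condition is the increasing generalized failure rate property (Lariviere, 2006).

## 3 PROBLEM SETTING AND INTERVAL CONSTRUCTION

### 3.1 MODEL AND EXPECTED LENGTH

Let $Y=\mu(X)+\sigma(X)\varepsilon$, where $\varepsilon$ is independent of $X$. We abbreviate $\sigma(X)$ to $\sigma$ and assume only that $\sigma>0$ and $\mathbb E\sigma<\infty$. Fix a shift $b\in\mathbb R$ and the center $c(x)=\mu(x)+b\sigma(x)$. The absolute error $T=|\varepsilon-b|$ has a continuous distribution function $H$, survival function $\bar H=1-H$ and quantile function $Q$. Its density, when it exists, is $f$.

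The $m$ calibration observations and the test observation are i.i.d. For a target $p\in(0,1)$, put

$$k=\lceil(m+1)p\rceil,\qquad j=m+1-k,\qquad p_m=\frac{k}{m+1},\qquad \tau=\mathbb ET_{(k)},$$

where $T_{(k)}$ is the $k$th smallest calibration error. Throughout, $k\le m$ and $\tau<\infty$.

Let $\widehat q_\gamma$ be the $k$th smallest of the scores $|Y_i-c(X_i)|/\sigma(X_i)^\gamma=T_i\sigma(X_i)^{1-\gamma}$. These scores are atomless, so the interval $c(x)\pm\widehat q_\gamma\sigma(x)^\gamma$ has marginal coverage exactly $p_m$ for every $\gamma$.

For a random variable $S\ge0$, let $\Psi(S)$ be the expected $k$th smallest of $S_1T_1,\dots,S_mT_m$, where the $S_i$ are i.i.d. copies of $S$ independent of the $T_i$. The functional $\Psi$ is monotone and positively homogeneous. Expected length is

$$\overline W_m(\gamma)=2\,\Psi(\sigma^{1-\gamma})\,\mathbb E\sigma^\gamma,\qquad \overline W_m(1)=2\tau\,\mathbb E\sigma. \tag{2}$$

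We write $\|S\|_a=(\mathbb ES^a)^{1/a}$ for every $a>0$.

### 3.2 THE SPACING INDEX

One number governs our bounds. With $T_{(0)}=0$, define

$$\Delta=\mathbb E\{T_{(k)}-T_{(k-1)}\},\qquad \rho=\frac{\tau}{j\Delta},\qquad \gamma_*=\frac{\rho}{1+\rho}. \tag{3}$$

The *spacing index* $\rho$ compares the threshold with the gap just below it. It depends on the error law, $m$ and $k$, but not on the scale distribution.

### 3.3 THE SHAPE CONDITION

**Condition (L).** Both $y\mapsto H(e^y)$ and $y\mapsto\bar H(e^y)$ are log-concave on $\mathbb R$.

Condition (L) holds whenever $\log T$ has a log-concave density. With $b=0$, this covers every symmetric log-concave error density, including the Gaussian, Laplace, logistic and uniform densities. It also covers every Student law (Appendix A.3).

## 4 COVERAGE AND EFFICIENCY ANALYSIS

We first bound the threshold and the length, and then show which parts of the bounds cannot be improved. The remaining subsections treat general errors, conditional coverage and fitted predictors. All proofs are in Appendix A.

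### 4.1 A SHARP BOUND ON THE THRESHOLD

**Theorem 1 (Expected threshold under random rescaling).** *Under (L), every positive random variable $S$ satisfies*

$$\Psi(S)\le\tau\,\|S\|_\rho. \tag{4}$$

*For every $a\in(0,\rho)$, some two-valued $S>0$ satisfies $\Psi(S)>\tau\|S\|_a$.*

**Why a power mean appears.** The probability that the threshold exceeds $z$ is a binomial tail. In general it is neither convex nor concave in the survival probability of a single score. It is, however, concave in the $j$th power of that probability. The tangent line in this variable leads to a weighted $L^j$ norm of the score's survival function. Minkowski's inequality bounds this norm by an average over fixed scales. Under (L), the norm at a fixed scale $s$ is log-concave in $\log s$, so it lies below its tangent power, which is a multiple of $s^\rho$.

### 4.2 THE GAIN FROM A FINITE STEP

**Theorem 2 (Global length bound).** *Under (L), for every $h\in(0,1)$,*

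$$\frac{\overline W_m(1-h)}{\overline W_m(1)}\le R(h):=\frac{(\mathbb E\sigma^{\rho h})^{1/\rho}\;\mathbb E\sigma^{1-h}}{\mathbb E\sigma}. \tag{5}$$

*If $\sigma$ is nonconstant and $h\le1/\rho$, then $R(h)<1$. Moreover, for $\gamma\in(0,1)$, the inequality*

$$\overline W_m(\gamma)\le2\tau\,\|\sigma\|_\gamma \tag{6}$$

*holds for all scale distributions if and only if $\gamma\ge\gamma_*$.*

Thus full normalization pays for the mean scale, whereas the exponent $\gamma_*$ pays at most for the power mean of order $\gamma_*$. For scales bounded away from zero and infinity, $R(0)=1$ and $R'(0)=-\operatorname{Cov}(\sigma,\log\sigma)/\mathbb E\sigma$. Comparison with equation 1 shows that equation 5 loses nothing to first order.

**Corollary 3 (The coverage level as exponent).** *Suppose (L) holds and $f$ is nonincreasing. This includes $b=0$ with any symmetric log-concave or Student error. Then $\rho\le k/j$ and $\gamma_*\le p_m$, with equality for uniform errors. For every nonconstant scale,*

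$$\overline W_m(p_m)\le\frac{\|\sigma\|_{p_m}}{\|\sigma\|_1}\,\overline W_m(1)<\overline W_m(1). \tag{7}$$

The exponent $p_m$ is known before any data are seen, so both rules can calibrate on all held-out observations. The factor in equation 7 can be arbitrarily small. For example, it equals $\exp\{-(1-p_m)v/2\}$ when $\log\sigma$ is Gaussian with variance $v$.

### 4.3 LIMITS OF THE GUARANTEE

**Theorem 4 (Converse bounds).**

*(a) Suppose $b=0$ and $\varepsilon$ has a symmetric unimodal density. For every $a\in(0,\gamma_*)$, there is a two-valued scale under which every split conformal set of rank $k$, built from any fixed score, has expected Lebesgue measure greater than $2\tau\|\sigma\|_a$.*

*(b) For any continuous $H$, let $h\in(0,1)$ satisfy $h(1-h)^{(1-h)/h}>1/\rho$. This holds in particular if $h\ge e/\rho$. Then $\overline W_m(1-h)>\overline W_m(1)$ for some two-valued scale.*

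*(c) For every $\theta>1$, there are a Student error law, a calibration size, a coverage level and a two-valued scale such that $h=\theta/\rho<1$ and $\overline W_m(1-h)>\overline W_m(1)$.*

The score in part (a) may depend on the true joint distribution, so the inverse conditional density is included. When (L) also holds, the power $\sigma^{\gamma_*}$ therefore attains the smallest moment order that any score can guarantee. Uniform errors show that $p_m$ is the smallest such order over the class in Corollary 3.

Under (L), part (b) and Theorem 2 locate the largest universally safe step within a factor $e$ for each error law. Part (c) shows that the constant one in $h\le1/\rho$ cannot be increased.

### 4.4 ERRORS WITHOUT A SHAPE CONSTRAINT

Skewed or multimodal errors need not satisfy (L). They still admit a uniform step under mild smoothness.

**Theorem 5 (General errors).**

*(a) For any continuous $H$ and any nonconstant scale, $\overline W_m(1-h)<\overline W_m(1)$ for all sufficiently small $h>0$.*

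*(b) Suppose $\mathbb ET<\infty$, $\sup_{z>0}z^2f(z)<\infty$, and $f$ is positive and Lipschitz near $Q(p)$. Then there is $h_0>0$, depending only on $H$ and $p$, such that*

$$\overline W_m(1-h)<\overline W_m(1)$$

*for every $h\in(0,h_0]$, every $m$ with $k\le m$, and every nonconstant scale.*

Part (a) removes both scale bounds from the strict improvement of Anonymous (2026). Part (b) applies, at every shift $b$, to the Gamma, log-normal and Gaussian-mixture errors used in that paper.

### 4.5 COVERAGE AT EACH INPUT

The shorter intervals cover less often at noisy inputs. Let $\overline\pi_m(x;\gamma)=\mathbb EH\{\widehat q_\gamma\sigma(x)^{\gamma-1}\}$ be coverage at $x$, averaged over calibration.

**Theorem 6 (Global coverage bound).** *Suppose $f$ is nonincreasing and $\log T$ has a log-concave density. Put $C_m=\mathbb E\{T_{(k)}f(T_{(k)})\}$. Then $C_m\le p_m$, and for $h\in(0,1)$ with $\mathbb E\sigma^{-h}<\infty$,*

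$$\overline\pi_m(x;1-h)\ge1-(1-p_m)\big\{\sigma(x)^h\,\mathbb E\sigma^{-h}\big\}^{C_m/(1-p_m)}. \tag{8}$$

In particular, coverage remains at least $p_m$ wherever $\sigma(x)\le(\mathbb E\sigma^{-h})^{-1/h}$. For scales bounded away from zero and infinity, the derivative of the right side in $\gamma=1-h$ at one is $C_m\{\log\sigma(x)-\mathbb E\log\sigma\}$. This is the exact coverage derivative found by Anonymous (2026), so equation 8 is also tight to first order.

### 4.6 FITTED PREDICTORS

Condition on an independent fitting sample that supplies a center $\widehat c$ and a scale $\widehat\sigma>0$.

**Corollary 7 (Cost of fitting).** *Assume (L). Let $\gamma\in[\gamma_*,1)$, $r=\gamma/(1-\gamma)$ and $\mathbb E\widehat\sigma^\gamma<\infty$. Define*

$$w=\frac{\sigma^\gamma}{\mathbb E\sigma^\gamma},\qquad \widehat w=\frac{\widehat\sigma^\gamma}{\mathbb E\widehat\sigma^\gamma},\qquad D=\frac1r\log\mathbb E\{w^{1+r}\widehat w^{-r}\},\qquad e_c=\operatorname*{ess\,sup}\frac{|\widehat c-c|}{\widehat w}.$$

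*The conformal interval with score $|y-\widehat c(x)|/\widehat\sigma(x)^\gamma$ has expected length at most $2\tau\|\sigma\|_\gamma e^D+2e_c$.*

Here $D$ is the Rényi divergence of order $1+r$ between two reweightings of the input law. Similar power reweightings appear in coding with exponential costs (Campbell, 1965). With a correct center, the fitted rule beats full normalization by the *true* scale whenever $D<\log(\|\sigma\|_1/\|\sigma\|_\gamma)$.

## 5 WORKED EXAMPLES

Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function. Define $z_m$ by $2\bar\Phi(z_m)=(j-\frac12)/(m+\frac12)$.

**Proposition 8 (Spacing indices).** *For $b=0$, the following statements hold.*

| Error law | Spacing index | Sufficient for $\rho\le4$ at $p=.9$ |
|---|---|---|
| Laplace | $\rho=\sum_{i=j}^m1/i$ | $m\ge9$ |
| Student $t_\nu$, $\nu>1$ | $\rho\le\nu$ | $m\ge9$ and $\nu\le4$ |
| Gaussian | $\rho\le z_m\phi(z_m)/\bar\Phi(z_m)$ | $m\ge39$ |

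Whenever $\rho\le4$, equation 5 gives

$$\overline W_m(.75)\le\frac{\mathbb E\sigma^{3/4}}{(\mathbb E\sigma)^{3/4}}\;\overline W_m(1).$$

For equally likely scales one and three, this factor is about $.975$. For comparison, the numerical integrations in Table 3 of Anonymous (2026) give Gaussian ratios of about $.956$ to $.958$.

The error law matters for this step. For uniform errors with $p=.9$ and $m=115$, we have $1/\rho=11/105$. At $h=1/4$, the left side of the condition in Theorem 4(b) is $27/256>11/105$. Hence $\gamma=.75$ lengthens the intervals for some scale distribution, whereas $\gamma=p_m=105/116$ shortens them for every nonconstant one.

## 6 DISCUSSION

The benefit of partial normalization extends over a range of exponents that does not depend on the scale distribution. Under (L), the spacing index gives an explicit range and an explicit gain at each calibration size.

These guarantees have limits. They assume a location–scale model and average over calibration. The exponent $\gamma_*$ is optimal for the uniform moment guarantee, but need not minimize length for a particular scale distribution. The exact safe step for a given error law, between $1/\rho$ and $e/\rho$, remains undetermined. Finally, the gain comes with lower coverage at noisy inputs, so applications that must protect those inputs should use group calibration.

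## AI USE STATEMENT

This paper and its proofs were produced by an AI system. No experiments were run. Numerical values come from normal tables, direct arithmetic or the cited source.

## A PROOFS

We begin with two lemmas that need no shape condition. The first yields the upper bounds and the second yields the converses.

We use Prékopa's theorem (1973) in the following form: if $F:\mathbb R^2\to[0,\infty)$ is log-concave, then $y\mapsto\int F(x,y)\,dx$ is log-concave.

Put $C=\binom m{k-1}$. The $k$th smallest of $m$ independent uniform variables has the $\mathrm{Beta}(k,j)$ density

$$\beta(u)=jC\,u^{k-1}(1-u)^{j-1}.$$

Write $\bar B(u)=\int_u^1\beta$. If $ST$ has distribution function $G$ and quantile function $P$, the classical order-statistic formulas (David & Nagaraja, 2003) give

$$\Psi(S)=\int_0^\infty\bar B\{G(z)\}\,dz=\int_0^1P(u)\beta(u)\,du,\qquad \Delta=C\int_0^\infty H(z)^{k-1}\bar H(z)^j\,dz. \tag{9}$$

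The last formula holds because $T_{(k-1)}\le z<T_{(k)}$ exactly when $k-1$ errors are at most $z$.

### A.1 Two lemmas for arbitrary continuous errors

For $s>0$, define

$$N(s)=C\int_0^\infty H(z)^{k-1}\bar H(z/s)^j\,dz.$$

**Lemma 9 (Comparison with fixed scales).** *The function $N$ is nondecreasing, Lipschitz and continuously differentiable, with $N(1)=\Delta>0$ and $N'(1)=\tau$. For every $S>0$,*

$$\Psi(S)\le\tau+\big\{\mathbb E\,N(S)^{1/j}\big\}^j-N(1). \tag{10}$$

*Proof.* Let $V=\min(T_1,\dots,T_j)$. At most $j-1$ errors exceed $T_{(k)}$, so $V\le T_{(k)}$ and $\mathbb EV<\infty$. Since $\bar H(z/s)^j=\mathbb P(sV>z)$, Tonelli's theorem and dominated convergence give

$$N(s)=C\,\mathbb E\int_0^{sV}H(z)^{k-1}dz,\qquad N'(s)=C\,\mathbb E\{VH(sV)^{k-1}\}\in[0,C\,\mathbb EV].$$

The derivative is continuous. The law of $V$ is $j\bar H^{j-1}dH$, so $N'(1)=\int z\,\beta\{H(z)\}\,dH(z)=\tau$. Equation 9 gives $N(1)=\Delta$, which is positive because $T$ is atomless.

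For all $u,v\in[0,1]$,

$$\bar B(v)-\bar B(u)=jC\int_v^ux^{k-1}(1-x)^{j-1}dx\le C\,u^{k-1}\{(1-v)^j-(1-u)^j\}.$$

If $v\le u$, this follows from $x^{k-1}\le u^{k-1}$. If $v>u$, then $x^{k-1}\ge u^{k-1}$ and the integral has reversed orientation.

Take $u=H(z)$ and $v=G(z)=\mathbb EH(z/S)$, and integrate over $z$:

$$\Psi(S)\le\tau+C\int_0^\infty H(z)^{k-1}\{\mathbb E\bar H(z/S)\}^j\,dz-N(1).$$

Minkowski's integral inequality in $L^j$ of the measure $CH(z)^{k-1}dz$ bounds the middle term by $\{\mathbb EN(S)^{1/j}\}^j$. □

**Lemma 10 (A rare group).** *Fix $s\ge0$. Let $S_{\delta,s}$ equal $s$ with probability $\delta$ and one otherwise. As $\delta\downarrow0$,*

$$\frac{\Psi(S_{\delta,s})}{\tau}=1+\delta\,\frac{\kappa(s)-1}{\rho}+O(\delta^2),\qquad \kappa(s)=\frac1{j\Delta}\int_0^\infty\beta\{H(z)\}\bar H(z/s)\,dz\ge0, \tag{11}$$

*where $\bar H(z/0)=0$, so that $\kappa(0)=0$.*

*Proof.* Let $\psi_i\le\max(1,s)\tau$ be the expected threshold when exactly $i$ errors are multiplied by $s$. Then $\Psi(S_{\delta,s})=\sum_i\binom mi\delta^i(1-\delta)^{m-i}\psi_i$. This polynomial has value $\tau$ and derivative $m(\psi_1-\psi_0)$ at zero.

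Changing the first score affects whether the threshold exceeds $z$ only when exactly $k-1$ of the other scores are at most $z$. That event has probability $\beta\{H(z)\}/m$. Hence

$$m(\psi_1-\psi_0)=\int_0^\infty\beta\{H(z)\}\{\bar H(z/s)-\bar H(z)\}\,dz=j\Delta\{\kappa(s)-1\}.$$

Divide by $\tau=\rho j\Delta$. □

### A.2 Proofs of Theorems 1 and 2

*Theorem 1.* Substituting $z=e^x$ gives

$$N(e^y)=C\int_{\mathbb R}e^xH(e^x)^{k-1}\bar H(e^{x-y})^j\,dx.$$

Under (L), the integrand is jointly log-concave in $(x,y)$. Prékopa's theorem makes $\log N(e^y)$ concave. By Lemma 9, its derivative at zero is $\tau/\Delta=j\rho$. Therefore

$$N(s)\le\Delta\,s^{j\rho}\qquad\text{for all }s>0.$$

If $\|S\|_\rho=\infty$, there is nothing to prove. Otherwise, homogeneity lets us assume $\mathbb ES^\rho=1$. Then $\{\mathbb EN(S)^{1/j}\}^j\le\Delta=N(1)$, and equation 10 gives $\Psi(S)\le\tau$.

For sharpness, let $0<a<\rho$. Choose $s\in(0,1)$ so small that $(s^a-1)/a<-1/\rho$. We have $\|S_{\delta,s}\|_a=1+\delta(s^a-1)/a+O(\delta^2)$. Since $\kappa(s)\ge0$, equation 11 gives $\Psi(S_{\delta,s})>\tau\|S_{\delta,s}\|_a$ for small $\delta$. □

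*Theorem 2.* Apply equation 4 to $S=\sigma^h$ and substitute in equation 2. This proves equation 5. If $\rho h\le1$, Jensen's inequality gives $(\mathbb E\sigma^{\rho h})^{1/\rho}\le(\mathbb E\sigma)^h$. For nonconstant $\sigma$, it also gives $\mathbb E\sigma^{1-h}<(\mathbb E\sigma)^{1-h}$. Thus $R(h)<1$.

With $S=\sigma^{1-\gamma}$, equation 6 is equivalent to $\Psi(S)\le\tau\|S\|_{\gamma/(1-\gamma)}$. By Theorem 1 and monotonicity of power means, this holds for all scales exactly when $\gamma/(1-\gamma)\ge\rho$. That condition is $\gamma\ge\gamma_*$. □

### A.3 Proof of Corollary 3

A nonincreasing density makes $H$ concave, with $H(0)=0$. Hence $H(sz)\le sH(z)$ for $s\ge1$, and

$$N(s)=Cs\int_0^\infty H(sz)^{k-1}\bar H(z)^j\,dz\le s^kN(1).$$

Taking right derivatives at one gives $\tau\le k\Delta$. Thus $\rho\le k/j$ and $\gamma_*\le k/(k+j)=p_m$. Equation 7 follows from equation 6 and strict monotonicity of power means. For $T$ uniform on $[0,1]$, we have $\tau=k/(m+1)$ and $\Delta=1/(m+1)$, so $\rho=k/j$.

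It remains to check the examples. The density of $\log T$ is $e^yf(e^y)$. For a symmetric log-concave error, $\log f$ is concave and nonincreasing on $(0,\infty)$, so its composition with $e^y$ is concave. For a Student error, $f$ is decreasing, and the log density of $\log T$ is $y-\frac{\nu+1}2\log(1+e^{2y}/\nu)$ plus a constant. This function is concave. Finally, Prékopa's theorem shows that a log-concave density has log-concave distribution and survival functions, which gives (L). □

### A.4 Proof of Theorem 4

**Part (a).** Let $\sigma$ have the law of $S_{\delta,s}$, with $s\in(0,1)$. Fix any score, and let $F$ be its distribution function. Its threshold can be represented as $F^{-1}(U)$ with $U\sim\mathrm{Beta}(k,j)$. Given $U$, the resulting set has coverage $F\{F^{-1}(U)\}\ge U$. Its coverage within the group $\{\sigma=1\}$ is therefore at least $(U-\delta)_+/(1-\delta)$.

At an input in this group, symmetry and unimodality imply that a set of measure $L$ has probability at most $H(L/2)$. Let $\bar L$ be the mean measure over the group, given $U$. Concavity of $H$ yields $H(\bar L/2)\ge(U-\delta)_+/(1-\delta)$. With $Q(0)=0$, it follows that

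$$\bar L\ge2Q\{(U-\delta)_+/(1-\delta)\}.$$

The function $u\mapsto Q\{(u-\delta)_+/(1-\delta)\}$ is the quantile function of $S_{\delta,0}T$. By equations 9 and 11, the overall expected measure is at least

$$2(1-\delta)\Psi(S_{\delta,0})=2\tau\{1-\delta/\gamma_*+O(\delta^2)\}.$$

This lower bound depends on neither the score nor $s$. Because $a<\gamma_*$, we can fix $\delta$ so small that it exceeds $2\tau(1-\delta)^{1/a}$. Since $\|\sigma\|_a\to(1-\delta)^{1/a}$ as $s\downarrow0$, a sufficiently small $s$ proves the claim.

**Part (b).** Choose $\sigma$ so that $\sigma^h$ has the law of $S_{\delta,s}$. Equations 2 and 11 give

$$\frac{\overline W_m(1-h)}{\overline W_m(1)}=1+\delta\left\{\frac{\kappa(s)-1}\rho+s^{1/h-1}(1-s)\right\}+O(\delta^2). \tag{12}$$

At $s=1-h$, the expression in braces is at least $-1/\rho+h(1-h)^{(1-h)/h}$, which is positive by assumption. Take $\delta$ small. The condition holds for $h\ge e/\rho$, because $-\log(1-h)<h/(1-h)$ implies $(1-h)^{(1-h)/h}>1/e$.

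**Part (c).** Take Student errors with $\nu>\theta$ and $b=0$. By (L), $g(z)=zf(z)/\bar H(z)$ is nondecreasing, and its limit is $\nu$. Equation 9 shows that $\omega(dz)=\beta\{H(z)\}\bar H(z)\,dz/(j\Delta)$ is a probability measure, with

$$\rho=\int g\,d\omega,\qquad \kappa(s)=\int\frac{\bar H(z/s)}{\bar H(z)}\,\omega(dz). \tag{13}$$

Set $p=m/(m+1)$, so that $k=m$, and let $m\to\infty$. For each fixed $z_0>0$,

$$\omega[0,z_0]\le\frac{z_0H(z_0)^{m-1}}{H(2z_0)^{m-1}\int_{2z_0}^\infty\bar H}\longrightarrow0.$$

For $s>1$, the ratio $\bar H(z/s)/\bar H(z)=\exp\int_{z/s}^zg(x)\,dx/x$ is at most $s^\nu$ and tends to $s^\nu$ as $z\to\infty$. Hence $\rho\to\nu$ and $\kappa(s)\to s^\nu$.

With $h=\theta/\rho\to\theta/\nu<1$, the expression in braces in equation 12 tends to

$$\frac{s^\nu-1}{\nu}-s^{\nu/\theta-1}(s-1).$$

This is positive for large $s$, since $\theta>1$. Fix such an $s$, then take $m$ large, and finally take $\delta$ small. □

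### A.5 Proof of Theorem 5

**Part (a).** By strict Jensen's inequality, there is a real $a$ with $\mathbb E\log\sigma<a<\log\mathbb E\sigma$, where the left side may be $-\infty$. Put $S_h=(\sigma e^{-a})^h$, and let $L$ be a Lipschitz constant of $N$. For $0<h\le1$, monotonicity of $N$ and the inequality $x^h-1\le h(x-1)$ give

$$\{N(S_h)-N(1)\}/h\le L\sigma e^{-a}.$$

The right side is integrable, so the reverse Fatou lemma yields

$$\limsup_{h\downarrow0}\frac{\mathbb EN(S_h)-N(1)}h\le\tau(\mathbb E\log\sigma-a)<0.$$

For small $h$, therefore, $\{\mathbb EN(S_h)^{1/j}\}^j\le\mathbb EN(S_h)\le N(1)$. Lemma 9 gives $\Psi(\sigma^h)\le\tau e^{ah}<\tau(\mathbb E\sigma)^h$. Multiplying by $2\mathbb E\sigma^{1-h}\le2(\mathbb E\sigma)^{1-h}$ proves the claim.

**Part (b).** We first find constants $A,v_0>0$, depending only on $H$ and $p$, such that

$$\Psi(S)\le\tau(1+Av)\quad\text{whenever }S>0,\ \mathbb ES=1,\ v=\operatorname{Var}S\le v_0. \tag{14}$$

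Let $G$ and $P$ be the distribution and quantile functions of $ST$.

*Step 1: levels near $p$.* Choose $\eta,f_0>0$ such that $[p-2\eta,p+2\eta]\subset(0,1)$ and $f$ is Lipschitz and at least $f_0$ on a neighborhood of $J=[Q(p-2\eta),Q(p+2\eta)]$. There is $A_1>0$ such that

$$|H(z/s)-H(z)+zf(z)(s-1)|\le A_1(s-1)^2\qquad(z\in J,\ s>0).$$

Near $s=1$, this is Taylor's theorem with a Lipschitz derivative. Away from one, it holds because the left side is at most $1+|s-1|\max_Jzf(z)$.

Averaging gives $G\ge H-A_1v$ on $J$. Set $v_0=\eta/A_1$. For $|u-p|\le\eta$, we obtain

$$P(u)\le Q(u+A_1v)\le Q(u)+A_1v/f_0. \tag{15}$$

*Step 2: intervals of levels.* Put $M=\sup_zz^2f(z)$. Fix $u\in(0,1)$ and $z=Q(u)$, and let $\chi(s)=\mathbb E(z-sT)_+$. Then $\chi'(s)=-\int_0^{z/s}xf(x)\,dx$ is locally absolutely continuous, and $\chi''(s)=z^2f(z/s)/s^3\le M/s$ almost everywhere. Therefore

$$\chi(s)-\chi(1)-\chi'(1)(s-1)\le M(s\log s-s+1)\le M(s-1)^2.$$

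Since $\int_0^u(z-P)\le\mathbb E(z-ST)_+$ and $uz-\chi(1)=\int_0^uQ$,

$$\int_0^uP\ge uz-\mathbb E\chi(S)\ge\int_0^uQ-Mv.$$

In the other direction, $\int_0^uP$ is at most the integral of $ST$ over any event of probability $u$. The event $\{T\le z\}$ gives $\int_0^uP\le\int_0^uQ$. Both quantile functions are integrable, so subtraction gives

$$\int_I(P-Q)\le Mv\qquad\text{for every interval }I\subset(0,1). \tag{16}$$

*Step 3: averaging over calibration.* The density $\beta$ is unimodal, and its mode tends to $p$ as $m\to\infty$. Once the mode is within $\eta/2$ of $p$, monotonicity and $\int\beta=1$ imply $\beta(u)\le2/\eta$ for $|u-p|>\eta$. Only finitely many $m$ remain. Hence

$$B_0=\sup_m\ \sup_{|u-p|>\eta}\beta(u)<\infty.$$

The restrictions of $\beta$ to $(0,p-\eta)$ and to $(p+\eta,1)$ have intervals as superlevel sets. Apply equation 16 to these sets and integrate over heights in $(0,B_0)$. Together with equation 15, this gives

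$$\Psi(S)-\tau=\int_0^1(P-Q)\beta\le(A_1/f_0+2B_0M)\,v.$$

Each $\tau$ is positive, and $\liminf_m\tau\ge Q(p)>0$ because $T_{(k)}\to Q(p)$ in probability. Thus $\inf_m\tau>0$, which proves equation 14.

*Step 4: arbitrary scale distributions.* Let $h\le1/2$ and $r=1/h$. Multiplying $\sigma$ by a constant leaves the length ratio unchanged, so assume $\mathbb E\sigma^{1-h}=\mathbb E\sigma$. The ratio is then $\Psi(\sigma^h)/\tau$.

The function $\ell(s)=s^{r-1}(s-1)$ satisfies $\mathbb E\ell(\sigma^h)=0$ and decreases on $(0,1-h]$. Hence $Z=\max(\sigma^h,1-h)$ satisfies $\mathbb E\ell(Z)\le0$. For $s\ge1-h$ with $s\ne1$, convexity of $s^{r-1}$ and Bernoulli's inequality give

$$\frac{s^{r-1}-1}{s-1}\ge r\{1-(1-1/r)^{r-1}\}\ge\frac r2.$$

Consequently, $\ell(s)\ge s-1+(s-1)^2/(2h)$ on $[1-h,\infty)$.

Put $\zeta=\mathbb EZ$ and $d=\mathbb E(Z-1)^2$. Nonconstancy of $\sigma$ implies $d>0$, and we have shown that

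$$1-h\le\zeta\le1-\frac d{2h}.$$

In particular, $d\le2h^2$ and $\operatorname{Var}(Z/\zeta)\le d/\zeta^2\le8h^2$. If $8h^2\le v_0$, monotonicity of $\Psi$ and equation 14 give

$$\frac{\Psi(\sigma^h)}\tau\le\frac{\Psi(Z)}\tau\le\zeta+\frac{Ad}\zeta\le1-d\left(\frac1{2h}-2A\right).$$

Thus $h_0=\min\{1/2,\sqrt{v_0/8},1/(8A)\}$ works for every $m$ and every nonconstant scale. □

### A.6 Proof of Theorem 6

Since $f$ is nonincreasing, $zf(z)\le H(z)\le1$. This gives $C_m\le\mathbb EH(T_{(k)})=p_m$.

Put $a=\mathbb E\sigma^{-h}$. Concavity of $H$ bounds the score distribution function by $\mathbb EH(z\sigma^{-h})\le H(az)$. Hence $\widehat q_{1-h}$ is stochastically at least $T_{(k)}/a$, and

$$1-\overline\pi_m(x;1-h)\le K\big(\log\{a\sigma(x)^h\}\big),\qquad K(y)=\mathbb E\bar H(T_{(k)}e^{-y}).$$

The density of $\log T_{(k)}$ is $jC\,H(e^x)^{k-1}\bar H(e^x)^{j-1}e^xf(e^x)$, a product of log-concave functions. Prékopa's theorem therefore makes $K$ log-concave.

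The map $y\mapsto\bar H(ze^{-y})$ is 1-Lipschitz and has derivative $zf(z)$ at zero for almost every $z$. Dominated convergence gives $K'(0)=C_m$. Since $K(0)=1-p_m$, the tangent bound for $\log K$ is

$$K(y)\le(1-p_m)\exp\{yC_m/(1-p_m)\}.$$

This proves equation 8. □

### A.7 Proof of Corollary 7

Rescaling the normalizer does not change the interval, so use $\widehat w$, which has mean one. Each score is at most $T\sigma/\widehat w+e_c$. Since $r\ge\rho$, Theorem 1 bounds expected length by $2\tau\|\sigma/\widehat w\|_r+2e_c$. Finally, $\sigma=\|\sigma\|_\gamma w^{1/\gamma}$ and $r/\gamma=1+r$, so $\|\sigma/\widehat w\|_r=\|\sigma\|_\gamma e^D$. □

### A.8 Proof of Proposition 8

The variables $-\log\bar H(T_i)$ are standard exponential. The exponential order-statistic formula and convexity of $1/x$ give

$$\mathbb E\{-\log\bar H(T_{(k)})\}=\sum_{i=j}^m\frac1i\le\log\frac{m+1/2}{j-1/2}. \tag{17}$$

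At $p=.9$, we have $j=\lfloor(m+1)/10\rfloor$. Thus $k\le m$ exactly when $m\ge9$, and $m\le10j+8$.

*Laplace errors.* The index is scale invariant, so take $T$ standard exponential. Then $\Delta=1/j$ and $\rho=\tau=\sum_{i=j}^m1/i$. At $p=.9$, equation 17 gives $\rho\le\log37<4$.

*Student errors.* Equation 13 holds for every rank, and $g\le\nu$. Hence $\rho\le\nu$.

*Gaussian errors.* The Mills ratio

$$\mathcal M(z)=\frac{\bar H(z)}{f(z)}=\frac{\bar\Phi(z)}{\phi(z)}=\int_0^\infty e^{-zx-x^2/2}\,dx$$

is decreasing and convex. Equation 9 and Jensen's inequality give $j\Delta=\mathbb E\mathcal M(T_{(k)})\ge\mathcal M(\tau)$. Thus $\rho\le\tau/\mathcal M(\tau)$.

The function $-\log\bar H$ is convex, because its derivative is $1/\mathcal M$. Jensen's inequality and equation 17 therefore imply $\tau\le z_m$. Since $z/\mathcal M(z)$ increases, $\rho\le z_m/\mathcal M(z_m)$.

For $p=.9$ and $m\ge39$, we have $j\ge4$ and

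$$\frac{j-1/2}{m+1/2}\ge\frac{3.5}{48.5}>.072.$$

The normal values $.0359<\bar\Phi(1.8)<.036$ and $\phi(1.8)<.079$ now give $z_m<1.8$ and $\rho<1.8(.079)/.0359<4$. □
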